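\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{keywords}{Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Universality of Bayesian Convolutional Neural Network\\ with Skip Connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagayasu and Watanabe bounded the free energy of an overparametrized Convolutional Neural Network (CNN) with skip connection by the size of a data generating CNN. We show that the same learning machine competes with ReLU networks of arbitrary wiring and weight sharing. On $L\times L$ images, take any network with $D$ layers of $O(L^2)$ units, $E$ wires, and any sharing of weights within layers. On every data set of size $n$, the free energy of a deep CNN with skip connection and a constant number of filters exceeds that of this network by at most $\kappa\log n+O(1)$, where $\kappa=O((D+E/L^2)\log L)$. For almost every target of the network, no ReLU architecture has a learning coefficient smaller than that of the CNN by more than $\kappa$. Skip connection is necessary: there is a target whose learning coefficient is $O(1)$ with skip connection, and at least of order $L^{1/3}$ without it at every depth and width.
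\end{abstract}
\begin{keywords}
Learning theory; Convolutional Neural Network; Free Energy; Weight Sharing
\end{keywords}

\section{Introduction}
The architecture of a neural network is usually chosen to match the data. Convolution expresses locality and translation symmetry, and other structures lead to other patterns of wiring and weight sharing. A matching architecture provably saves samples \cite{Li2021,Wang2023}. Skip connection \cite{He2016} was introduced for another purpose, to make deep networks trainable. It is natural to ask how much a deep CNN with skip connection loses against the architecture that is best for the data.

In Bayesian learning this loss is measured by the free energy. Its $\log n$ coefficient, the learning coefficient, is determined by the singularities of the model \cite{Watanabe2001}. It has been computed for reduced rank regression \cite{Aoyagi2005}, some three layered networks \cite{Aoyagi2012}, and deep linear networks (see \cite{Lehalleur2024}). For deep ReLU networks, Nagayasu and Watanabe \cite{NW2023a} bounded it by half the number of parameters of the data generating network. In \cite{NW2023b} they gave the same bound for CNN with skip connection, and a bound increasing with depth for CNN without it. These results are upper bounds, and they compare a network with a smaller network of its own type.

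Comparisons between different types are known in approximation theory, where CNNs can represent fully connected networks \cite{Zhou2020,Petersen2020,Oono2019}. Jacot \cite{Jacot2025} relates the parameter norm of residual networks to circuit size. Counting the parameters of a representation does not answer our question. A CNN with $3\times3$ filters needs order $L$ layers just to locate the center of an $L\times L$ image, so that the count is already of order $L$.

In this paper we prove that a sufficiently deep CNN with skip connection is almost as good as every competing network, in the manner of Solomonoff's universal prior \cite{Solomonoff1964}. For instance, shuffling the pixels of a small CNN target leaves the learning coefficient at $O(\log L)$. We also prove lower bounds, which show that the result is nearly optimal for generic targets and fails if skip connection or convolution is removed. The construction starts from the observation of \cite{NW2023a,NW2023b} that a ReLU unit vanishes on an open set of parameters. We use such open sets for layers that actively compute. Position is obtained from zero padding, as observed experimentally in \cite{Islam2020}, and data are moved by classical routing methods \cite{Benes1965,Nassimi1981}.

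Section \ref{sec:cnn} defines the networks and Section \ref{sec:bayes} the Bayesian quantities. Section \ref{sec:main} states the theorems and Section \ref{sec:ex} gives examples. Sections \ref{sec:disc} and \ref{sec:concl} contain the discussion and conclusion. All proofs are in Appendix \ref{app}.

\section{Convolutional Neural Network}\label{sec:cnn}
We use the learning machine of \cite{NW2023b}. Let $L\ge16$ and let $\Lambda=\{0,\dots,L-1\}^2$ be the set of sites. The input is $x\in X=[0,1]^{\Lambda\times H_1}$, of dimension $N=H_1L^2$, and the output is $y\in\{1,\dots,J\}$. For a feature map $f$, extended by zero outside $\Lambda$, put
\begin{align}
\mathrm{Conv}(f,w)(s)=\sum_{e\in\{-1,0,1\}^2}w_e\,f(s+e),
\end{align}
where each $w_e$ is a matrix. Let $\sigma$ be the ReLU and $f^{(1)}=x$. CNN without skip connection is given by
\begin{align}
f^{(k)}=\sigma\bigl(\mathrm{Conv}(f^{(k-1)},w^{(k)})+b^{(k)}\bigr)\qquad(2\le k\le K_1).
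\end{align}
In CNN with skip connection, $K_1=MK_s+2$, and the layers $k\ge3$ form $M$ blocks of $K_s$ layers. The last layer of each block is replaced by
\begin{align}
f^{(k)}=\sigma\bigl(\mathrm{Conv}(f^{(k-1)},w^{(k)})+b^{(k)}+f^{(k-K_s)}\bigr).
\end{align}
In both cases $f^{(K_1)}$ is averaged over $\Lambda$ and passed through any number of fully connected ReLU layers and a final affine layer. This gives logits $g(\theta,x)\in\RR^J$, where $\theta=(w,b)$, and $p(y|x,\theta)=\mathrm{softmax}(g(\theta,x))_y$.

Next we define the competitor, called a \emph{reference network} $\cA$. It has layers $0,\dots,D$, each with at most $cL^2$ units, where $c\ge\max(H_1,J)$ is an integer. Layer $0$ is the input and layer $D$ consists of the $J$ logits. A \emph{wire} of layer $k$ leads to a unit of layer $k$, either from a unit of layer $k-1$ or from the constant $1$. Parallel wires are allowed, and $E$ is the total number of wires. The weight of a wire is its \emph{label}, which is one of the trainable parameters $u_1,\dots,u_d$ or a fixed real constant. Every $u_j$ occurs, and all labels lie in $[-B,B]$ for some $B\ge1$. Each unit outputs either the weighted sum over its wires or $\sigma$ of this sum. Put
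\begin{align}
r=\sum_{k=1}^D\#\{\text{distinct labels in layer }k\}-d.
\end{align}
Thus $r$ counts fixed constants and reuse of a parameter in different layers. Sharing within a layer is arbitrary and does not contribute to $r$.

\section{Free energy in Bayesian Learning}\label{sec:bayes}
\subsection{Bayesian Learning}
For data $(X_i,Y_i)_{i=1}^n$ and a prior density $\varphi$, the free energy is
\begin{align}
F_n=-\log Z_n,\qquad Z_n=\int\prod_{i=1}^np(Y_i|X_i,\theta)\,\varphi(\theta)\,\mathrm d\theta .
\end{align}
We write $F_n^{\cA}$ for the free energy of $\cA$ with softmax output and an arbitrary bounded prior density $\psi$ on $[-B,B]^d$. If $d=0$, it is the negative log likelihood.

Suppose that the data are independent samples of $q(x)q(y|x)$. Let $S$ be the conditional entropy of $y$ given $x$. Let $K(\theta)$ and $G_n$ be the Kullback-Leibler divergences from $q(y|x)$ to $p(y|x,\theta)$ and to the predictive distribution, averaged over $x$. Then
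\begin{align}\label{eq:gen}
\EE[F_n]-nS=\sum_{i=0}^{n-1}\EE[G_i],
\end{align}
so that a bound on the free energy is a bound on the cumulative generalization error.

\subsection{Asymptotic property of Free energy}
We do not assume that an asymptotic expansion exists. For the learning coefficient, $\lambda\le a$ means that the limit superior of $(\EE[F_n]-nS)/\log n$ is at most $a$, and $\lambda\ge a$ means that the limit inferior is at least $a$.

The model depends only on the logit differences $f_\theta=(g_2-g_1,\dots,g_J-g_1)$. For lower bounds we use the following condition.

\medskip\noindent{\bf Condition (A).} The density $q(x)$ is bounded away from zero on $X$. The true logit differences $f^*$ are continuous and piecewise affine. The prior density is bounded and has compact support.
\medskip

A \emph{piece} of $f^*$ is an affine map that equals $f^*$ on a nonempty open set. Let $\tau(f^*)$ be the transcendence degree over $\QQ$ of the field generated by the coefficients of the finitely many pieces. A \emph{rational ReLU architecture} is any feedforward network of linear and ReLU units in which each weight and bias is a rational constant or a coordinate of $\theta$, with arbitrary repetitions. Both CNNs of Section \ref{sec:cnn} are examples.

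\section{Main Theorem}\label{sec:main}
Below, $C_0$ and $C_1$ are sufficiently large absolute constants. We call a CNN with skip connection \emph{$c$-admissible} if $K_s\ge2$, every convolutional layer has at least $C_0c$ filters, every hidden fully connected layer has at least $J$ units, and $\varphi$ is bounded away from zero on a sufficiently large cube centered at the origin. The required side of the cube depends only on the reference network or target in question. A Gaussian prior always has the last property.

\begin{theorem}[Universality]\label{th:univ}
Let $\cA$ be a reference network and
\begin{align}
\kappa=C_0K_sc^3\Bigl(D+\frac{E}{L^2}\Bigr)\log L+r .
\end{align}
For every $c$-admissible CNN with $M\ge C_0L^2(\kappa+d)$ there is a constant $C$ such that, for all $n\ge1$ and all data,
\begin{align}\label{eq:main}
F_n\le F_n^{\cA}+\kappa\log n+C .
\end{align}
\end{theorem}

No true distribution is assumed here. The CNN is not told the wiring of $\cA$: one CNN with one Gaussian prior satisfies \eqref{eq:main} for all reference networks up to a given size. The next theorem compares it with all architectures at once.

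\begin{theorem}[Optimality]\label{th:opt}
Assume (A).
\begin{enumerate}
\item[(1)] Every rational ReLU architecture satisfies $\lambda\ge\tau(f^*)/2$.
\item[(2)] Let $f^*$ be given by a reference network with rational constants at a parameter $u^*\in(-B,B)^d$ with algebraically independent coordinates, which is the case for almost every $u^*$. Then the CNN of Theorem \ref{th:univ} satisfies
\begin{align}
\frac{\tau(f^*)}2\le\lambda\le\frac{\tau(f^*)}2+\kappa .
\end{align}
\end{enumerate}
\end{theorem}

\begin{theorem}[No Skip Connection]\label{th:sep}
Assume (A), $H_1=1$, $J=2$ and $L\ge160$. Let $f^*(x)=x(s_0)$, where $s_0=(\lfloor L/2\rfloor,\lfloor L/2\rfloor)$.
\begin{enumerate}
\item[(1)] Every $2$-admissible CNN with $M\ge C_0L^2$ satisfies $\lambda\le C_0K_s$.
\item[(2)] Every CNN without skip connection, of any depth and width, satisfies
\begin{align}
\lambda\ge\tfrac12\bigl\lfloor(L/20)^{1/3}\bigr\rfloor .
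\end{align}
\item[(3)] Every rational ReLU architecture in which $x$ enters only through one fully connected layer with unshared trainable weights satisfies $\lambda\ge L^2/2$.
\end{enumerate}
\end{theorem}

The last theorem concerns the setting of \cite{NW2023b}, in which the smallest learning machine already contains the true distribution.

\begin{theorem}[Redundant layers]\label{th:depth}
Assume (A), $H_1=1$ and $J=2$. Let $\bar x$ be the average pixel and $f^*(x)=\sum_{j=1}^{L-1}\sigma(\bar x-j/L)$. Consider $2$-admissible CNNs with $H$ filters per layer and one hidden fully connected layer of $L$ units. Then $f^*$ is realizable with $M=0$, and
\begin{align}
\lambda\ge\frac{L}{80H}-2\quad(M=0),\qquad
\lambda\le C_1K_s\log L\quad(M\ge C_1K_sL^2\log L).
\end{align}
\end{theorem}

\section{Examples}\label{sec:ex}
Table \ref{tab} evaluates $\kappa$ for several reference networks, with $K_s$, $c$ and $D$ bounded. In the first three rows the learning coefficient of the CNN is $O(\log L)$ for every target in the class, although these classes need not respect the geometry of the image. In the next two rows the overhead is of smaller order than the number of parameters. In the last row each weight is a fixed-point number with $b$ bits, written as at most $b$ parallel wires with labels $\pm2^j$. Such a target has order $L^2$ unrelated weights, but its learning coefficient is $O(b\log L)$.

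\begin{table}[h]
\centering
\caption{Overhead of CNN with skip connection}\label{tab}
\begin{tabular}{lccc}
\hline
reference network & $d$ & $E$ & $\kappa$\\ \hline\hline
CNN after any permutation of the pixels & $O(1)$ & $O(L^2)$ & $O(\log L)$\\
graph network on any graph of bounded degree & $O(1)$ & $O(L^2)$ & $O(\log L)$\\
permutation invariant network with mean pooling & $O(1)$ & $O(L^2)$ & $O(\log L)$\\
locally connected network & $\Theta(L^2)$ & $O(L^2)$ & $O(\log L)$\\
fully connected network of width $L^2$ & $\Theta(L^4)$ & $O(L^4)$ & $O(L^2\log L)$\\
locally connected network with given $b$-bit weights & $0$ & $O(bL^2)$ & $O(b\log L)$\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
\subsection{Role of Skip Connection}
In \cite{NW2023b}, skip connection is useful because redundant blocks can be switched off. Theorem \ref{th:sep} shows an advantage that remains when the depth and width of the CNN without skip connection are chosen optimally. Information about position has to travel from the boundary through order $L$ layers. With skip connection the image is kept during this time at no cost in $\lambda$. Without it, the image passes through a long product of filters, which the later layers must invert. The condition $K_s\ge2$ cannot be dropped, because a block with $K_s=1$ is an ordinary layer with a translated parameter.

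The upper bound of \cite{NW2023b} is independent of the number of blocks. Theorem \ref{th:depth} shows that the learning coefficient itself is not. Blocks that are unnecessary for representing the target can reduce it from order $L$ to $O(\log L)$.

\subsection{Comparison to Fully Connected Network}
The relation between the two architectures is asymmetric. A deep CNN with skip connection competes with a fully connected network having order $L^4$ parameters at an overhead $O(L^2\log L)$. A fully connected network, however deep, pays at least $L^2/2$ for a target on which the CNN pays a constant. Zero padding is also necessary, since with circular padding the output is translation invariant.

Our results concern the coefficient of $\log n$ for a fixed network. The constant $C_0$ is large, and $C$ in \eqref{eq:main} depends on the size of the CNN. We make no claim about moderate sample sizes or about whether MCMC finds these parameters. We do not know whether the factor $\log L$ in $\kappa$ or the exponent $1/3$ is optimal.

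\section{Conclusion}\label{sec:concl}
We compared the free energy of Bayesian CNN with skip connection with that of networks having arbitrary wiring and weight sharing. A deep CNN of constant width matches each of them up to an explicit additive overhead, which is logarithmic in the image size for sparse networks of bounded depth. The loss of CNN without skip connection or of a fully connected network can be polynomial in the image size, whatever its depth.

\appendix
\section{Proof of main theorems}\label{app}
The positive constants $C$ and $c_1$ may change from line to line. They may depend on the networks, priors and true distribution, but not on $n$, $\varepsilon$ or $\theta$. Constants in $O(\cdot)$ are absolute.

\subsection{Inequalities}
\begin{lemma}[\cite{NW2023a}]\label{lem:up}
$\EE[F_n]\le nS-\log\int\exp(-nK(\theta))\varphi(\theta)\,\mathrm d\theta$.
\end{lemma}

Under (A), put $\rho(\theta)=\|f_\theta-f^*\|_{L^2(X)}$, and let $V(\varepsilon)$ be the Lebesgue volume of $\{\theta\in\operatorname{supp}\varphi:\rho(\theta)\le\varepsilon\}$. The next lemma uses a standard square root argument, as in \cite{Walker2004}.

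\begin{lemma}\label{lem:low}
If $V(\varepsilon)\le C\varepsilon^t$ for all small $\varepsilon$, then $\lambda\ge t/2$.
\end{lemma}
\begin{proof}
Let $Z^0=Z_n/\prod_iq(Y_i|X_i)$. Jensen's inequality gives $\EE[F_n]-nS\ge-2\log\EE\sqrt{Z^0}$. Put $\varepsilon_n^2=a\log n/n$. The part of $Z^0$ coming from $\{\rho\le\varepsilon_n\}$ has expectation at most $C\varepsilon_n^t$. Divide the rest of the support into at most $Cn^{\dim\theta}$ sets of diameter at most $1/n$. Since $\log p$ is Lipschitz in $\theta$, the likelihood on each set is at most $C$ times its value at one point of the set. Since the logits are bounded,
$\EE\sqrt{p(Y_1|X_1,\theta)/q(Y_1|X_1)}\le1-c_1\rho(\theta)^2$. Subadditivity of the square root now gives
\[
\EE\sqrt{Z^0}\le C\varepsilon_n^{t/2}+Cn^{\dim\theta-c_1a}.
\]
Taking $a$ large proves the lemma.
\end{proof}

A \emph{pattern} $\pi$ specifies which ReLU units have positive preactivation. For given $\theta$, its \emph{region} is the convex set of inputs at which it occurs. With $\pi$ frozen, $f_\theta$ is affine in $x$, and we denote its coefficient vector by $P_\pi(\theta)$. In a rational architecture $P_\pi$ is a polynomial map over $\QQ$.

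\begin{lemma}\label{lem:cell}
Fix $v>0$. If $f^*$ equals an affine map with coefficients $a$ on a subset of the region of $\pi$ of volume at least $v$, then $|P_\pi(\theta)-a|\le C\rho(\theta)$. In particular, for every piece $a$ and every $\theta$ this inequality holds for some $\pi$.
\end{lemma}
\begin{proof}
An affine map with a unit coefficient vector has norm less than $t$ on a subset of $X$ of volume at most $Ct$. Choosing $Ct=v/2$ gives the first claim. The second follows because there are finitely many patterns.
\end{proof}

\subsection{Programs}
We first write $\cA$ as a short program acting on arrays. Let $\ell=\lfloor L/8\rfloor$, let $I=\{0,\dots,\ell-1\}^2$ be the set of \emph{cells}, and put $m=\ell^2\ge L^2/256$. A program has registers $z_1,\dots,z_h\in\RR^I$, where $h\ge\max(256H_1,J)$. Initially $256H_1$ registers hold the arrays $i\mapsto x(8i+e)$, one for each input channel and each $e\in\{0,\dots,15\}^2$, and the others are zero. Every input coordinate occurs in these arrays. There are three kinds of instructions.
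\begin{enumerate}
\item[(I1)] $z_a\leftarrow\alpha_0+\sum_b\alpha_bz_b$, or $\sigma$ of this expression, with real constants $\alpha_b$.
\item[(I2)] $z_a(i)\leftarrow z_a(i-v)$ for a fixed $v\in\mathbb Z^2$, with value $0$ if $i-v\notin I$.
\item[(I3)] $z_a(i)\leftarrow t_{j(i)}z_a(i)$, for a fixed map $j:I\to\{1,\dots,k\}$ and labels $t_1,\dots,t_k$.
\end{enumerate}
We call $k$ the \emph{length} of (I3). A \emph{mask} is (I3) with the constants $0$ and $1$. The output is $(z_1(0),\dots,z_J(0))$. Let $T\ge1$ be the number of instructions and $T'$ the sum of the lengths.

\begin{lemma}\label{lem:route}
Let $G$ be an $m\times m$ matrix of zeros and ones with at most one $1$ in each row. Multiplication of a register by $G$ or $G^\top$ takes $O(1)$ auxiliary registers and $O(\log m)$ instructions, in which every (I3) is a mask.
\end{lemma}
\begin{proof}
This is the method of \cite{Benes1965,Nassimi1981}. Number the cells by $\ell i_1+i_2$. A shift of this index, with zero filling, is the sum of two translations (I2), corresponding to the cases with and without a carry. Call a matrix simple if it is a sum of at most three masked shifts. A simple matrix takes $O(1)$ instructions, and its transpose is simple. It suffices to factor $G$ into $O(\log m)$ simple matrices.

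We claim that for $m\le2^K$ every permutation $p$ of $\{0,\dots,m-1\}$ is a product $p_0\cdots p_{K-1}p'_{K-1}\cdots p'_0$, where $p_k$ and $p'_k$ move each point by $0$ or $\pm2^k$. Consider the multigraph with edges $\{2j,2j+1\}$ and $\{p^{-1}(2j),p^{-1}(2j+1)\}$. Its components are even cycles and, if $m$ is odd, one path of even length from $m-1$ to $p^{-1}(m-1)$. Color it properly in black and white, with the ends of the path black. By swaps within the pairs $\{2j,2j+1\}$, let $p'_0$ move the black points to the even positions, and let $p_0$ do the same for their images under $p$. Then $p_0pp'_0$ preserves parity. Induction on $K$, applied to the even and odd positions simultaneously, proves the claim.

For general $G$, reorder the rows so that those with their $1$ in the same column form an interval. A permutation and a mask put each required entry at the start of its interval and zeros elsewhere. For $k=0,1,\dots$, add to every position whose offset in its interval lies in $[2^k,2^{k+1})$ the entry $2^k$ places before it. These $O(\log m)$ simple matrices fill the intervals. A last permutation restores the order of the rows.
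\end{proof}

\begin{lemma}\label{lem:prog}
The logits of $\cA$ are computed, for all $u$ and $x$, by a program with
\[
h=O(c),\qquad T=O\bigl(c(D+E/L^2)\log L\bigr),\qquad T'\le d+r+O(T).
\]
\end{lemma}
\begin{proof}
Keep the units of layer $k-1$ and the constant $1$ in $O(c)$ registers, and set to zero $O(c)$ registers for layer $k$. Sort the wires of layer $k$ by label and cut the list into batches of $m$ wires, the last possibly shorter. For each batch, assign one cell to each wire and proceed as follows.

Collect the values at the starting points of the wires in one register, by applying Lemma \ref{lem:route} to each source register and adding the results. Multiply by the labels with one instruction (I3). Add the products to the end points of the wires, by applying the transposed case of Lemma \ref{lem:route} for each register of layer $k$. After the last batch, apply $\sigma$ to the ReLU units by masks and (I1).

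There are at most $D+E/m$ batches, each taking $O(c\log L)$ instructions. Since the wires are sorted, the total length of the multiplications in a layer is at most its number of labels plus its number of batches. All other instructions (I3) are masks.
\end{proof}

\subsection{Notations of parameters}
We now run a program on the CNN. The main point is that a long translation, or a multiplication with an arbitrary map $j$, requires exact weights in only $O(1)$ blocks, apart from one weight for each label.

We use $h$ \emph{memory} channels, a \emph{flag} channel, a \emph{work} channel, a \emph{cursor} channel, a \emph{marker} channel and $O(1)$ scratch channels. All parameters leading into or out of any other channel range over $[-\delta,0]$, where $\delta>0$ is small. Since all inputs are nonnegative, these other channels vanish identically.

In cell $i$ we name the following sites:
\[
\text{home }8i,\qquad\text{signal }8i+(0,2),\qquad\text{baseline }8i+(0,4),\qquad\text{marker }8i+(1,2),\ 8i+(1,4).
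\]
The \emph{road} consists of the sites with $s_1\equiv3$ or $s_2\equiv6\pmod 8$. The \emph{window} of $s$ is $s+\{-1,0,1\}^2$. The window of a road site contains no named site.

Choose $\eta>0$ such that $|\eta z_a(i)|\le1/4$ throughout the program, for all $x\in X$ and $u\in[-B,B]^d$. A feature map \emph{encodes} the registers if, at each home $8i$, memory channel $a$ equals $1+\eta z_a(i)$ and the flag equals $1$, and all other entries vanish.

\medskip\noindent{\bf Definition} (Tuned block). In a tuned block we prescribe all $O(K_sh^2)$ parameters among the channels in use. The first $K_s-1$ layers are identities and the last kernel is $w$ minus the identity. The block then computes $f\mapsto\sigma(\mathrm{Conv}(f,w)+b)$, for any desired $w$ and $b$.
\medskip

With $O(1)$ tuned blocks we can copy and erase channels, shift them by bounded distances, take linear combinations with nonnegative values, and take $\min(f,f')=f-\sigma(f-f')$. The minimum with a large multiple of an indicator restricts a channel to the indicated sites. We can also create a \emph{cursor}, that is, a single entry $1$ of the cursor channel at the site $(3,6)$. Indeed, if $f=1$ on $\Lambda$, then by zero padding $\sigma(f(s)-f(s-(1,0))-f(s-(0,1)))$ is the indicator of the corner, which we shift.

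\medskip\noindent{\bf Definition} (Free block). A free block has nominal parameter values, which are zero unless specified. Every parameter with nominal value $\theta^\circ$ ranges over $[\theta^\circ-\delta,\theta^\circ]$, except for the carrier defined below. In an \emph{Idle} block all nominal values are zero. In the other types, the first layer copies a \emph{trigger} channel to one inner channel with center weight $1$, and the layers up to $K_s-1$ pass it on with center weight $1$. A site $s$ \emph{fires} if this inner channel is positive there. The last layer sends its value to the \emph{targets} with weight $1$, and to all other entries of the used channels in the window of $s$ with weight $-10$.
\begin{itemize}
\item \emph{Step.} The trigger is the cursor or work channel. The target is the same channel at $s+e$, for a chosen unit vector $e$.
\item \emph{Drop.} The trigger is the cursor channel. The targets are the cursor channel at $s+(1,0)$ and the marker channel at $s-(1,0)$.
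\item \emph{Gain} with label $t$. The trigger is the work channel. The first layer has in addition weight $-10$ from the marker channel at $s+(1,0)$, and the last bias of the marker channel is $-10$. The target is the work channel at $s$. Its weight is called the \emph{carrier}. It has nominal value $2+t/B$ instead of $1$, and actual value
\begin{align}\label{eq:carrier}
\omega=(2+t/B)/\Pi,
\end{align}
where $\Pi\le1$ is the product of the actual values of the preceding $K_s-1$ center weights.
\end{itemize}

Consider first the nominal values. Step moves isolated entries by one site. To place a marker at $8i+(1,j)$, where $j\in\{2,4\}$, move the cursor along the road to $8i+(3,j)$, step to $8i+(2,j)$, and apply Drop, which returns the cursor to the road. The windows of the firing sites contain no named site except the marker site being written. Thus $O(L^2)$ free blocks mark any prescribed marker sites and return the cursor to $(3,6)$. Gain multiplies the unmarked work entries at signal and baseline sites by $3+t/B$, keeps the marked ones, and erases all markers.

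A \emph{run} is a sequence of consecutive free blocks. In the runs below, all nonzero nominal entries lie in $[3/4,5]$, because each work entry starts in $[3/4,5/4]$ and is multiplied at most once by a number in $[2,4]$. A unit of nominal value zero either has no positive term in its preactivation, or is suppressed by a weight or bias $-10$ and has preactivation at most $-1$.

\begin{lemma}\label{lem:free}
For sufficiently small $\delta$, each such run has the same nonzero entries as its nominal computation, and their values are within $1/4$ of the nominal ones. Moreover, the following hold in each block.
\begin{enumerate}
\item[(a)] An entry that stays nonzero and lies outside the windows of the firing sites changes only by the last bias of its channel.
\item[(b)] If the trigger value $y$ is the only nonzero entry in the window of a firing site, then the inner value sent to the last layer is $\Pi y+\beta$. Here $\Pi$ is the product of the center weights, and $\beta$ depends only on the parameters of the block.
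\end{enumerate}
\end{lemma}
\begin{proof}
By uniform continuity, for small $\delta$ all preactivations are within $1/4$ of the nominal ones, uniformly in $x$ and $u$. Hence positive units stay positive and suppressed units stay zero. For the remaining units use induction over the layers. Each term of the preactivation either contains an entry that vanishes in both computations, or has a nonpositive nominal parameter, which has only been decreased. So these units stay zero. Claim (a) is immediate from the form of the block. In (b), the window contains no other firing site, so each inner layer acts at this site through its center weight and bias only.
\end{proof}

\subsection{Skip Connection Case}
\begin{lemma}\label{lem:sim}
Consider a program in which $u_1,\dots,u_d$ all occur. Suppose that $K_s\ge2$ and that the CNN has at least $h+C_2$ filters per layer, at least $J$ units per hidden fully connected layer, and $M\ge C_2L^2(T+T')$, where $C_2$ is an absolute constant. Then its coordinates split as $\theta=(\xi,\omega,\zeta)$ with
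\[
\dim\omega=d,\qquad\dim\zeta\le O(K_sh^2T)+T'-d,
\]
and there are a box $\Xi$ of positive volume and continuous maps
\[
\omega_j(\xi,u)=(2+u_j/B)/\Pi_j(\xi),\quad0<\Pi_j\le1,\qquad\zeta(\xi,u),
\]
such that the logits at $(\xi,\omega(\xi,u),\zeta(\xi,u))$ equal the output of the program for all $\xi\in\Xi$, $u\in[-B,B]^d$ and $x\in X$. These parameters are bounded by a constant depending only on the program.
\end{lemma}
\begin{proof}
We construct an exact encoding of the initial registers and maintain it after every instruction.

\emph{Initialization.} With the first convolutional layer, which is also tuned, and $O(1)$ tuned blocks, put at every site $s$ the values $1+\eta x(s+e)$, $e\in\{0,\dots,15\}^2$, in the corresponding memory channels. Put $1$ in the other memory channels and in the flag, and create a cursor. By a run, mark $8i+(1,2)$ in every cell. This run erases the memory near the path of the cursor, but by Lemma \ref{lem:free}(a) it changes the homes only by sums of biases. Add Idle blocks to this run so that the total number of blocks will be $M$.

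The minimum of $1$ and twice the marker channel is an exact indicator. Shift it to the homes, restrict the memory and flag to it, and erase all other channels. At each home the flag is now $1+\beta_0$ and memory channel $a$ is $1+\eta z_a(i)+\beta_a$, where $\beta_0$ and $\beta_a$ are sums of biases independent of $i$ and $x$. Divide the flag by $1+\beta_0$, and subtract $\beta_a$ times the new flag from channel $a$. We call this last operation \emph{restoration}. The result encodes the registers.

\emph{Instruction (I1).} The array $\eta(\alpha_0+\sum_b\alpha_bz_b)$, placed at the homes, is a linear combination of the memory and flag channels. We apply $\sigma$ to it if required and add the flag, using at most two tuned blocks.

\emph{Instruction (I2).} Copy memory channel $a$ to the work channel at the sites $8i+(3,6)$. By $O(L)$ Step blocks, move all these entries by $(0,8v_2)$ and then by $(8v_1,0)$. They stay on the road and at least $8$ apart, and those leaving $\Lambda$ disappear. By Lemma \ref{lem:free}(b), all surviving entries undergo the same map $y\mapsto\alpha y+\beta$, with $\alpha>0$. Restore the memory and flag, shift the work channel by $-(3,6)$, and restrict it to the homes. Call the result $y'$. Then $\chi=\min(1,2y')$ indicates the homes that received an entry. Set memory channel $a$ to $(y'-\beta\chi)/\alpha+\mathrm{flag}-\chi$, and erase the auxiliary channels.

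\emph{Instruction (I3).} In each cell, put $1+\eta z_a(i)$ in the work channel at the signal site and $1$ at the baseline site, and create a cursor. For $j=1,\dots,k$ in turn, mark both marker sites of every cell with $j(i)\ne j$, and apply Gain with label $t_j$. All this is a single run of $O(kL^2)$ blocks.

At a Gain block, the window of an unmarked signal or baseline site contains no other nonzero entry. By Lemma \ref{lem:free}, the two work entries of a cell therefore undergo the same affine map in every block of the run. Its slope is $1$, except in Gain block number $j(i)$, where it is $1+\omega\Pi=3+t_{j(i)}/B$. The offsets cancel in the difference of the two entries, which at the end is exactly
\[
\Delta(i)=(3+t_{j(i)}/B)\,\eta z_a(i).
\]
Restore the memory and flag, and bring the two entries to scratch channels at the home. Set memory channel $a$ there to
\[
1+B\bigl(\Delta(i)-3\eta z_a(i)\bigr)=1+\eta\,t_{j(i)}z_a(i),
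\]
and erase the auxiliary channels.

\emph{Output.} By (I1) and one mask, produce the indicator of cell $0$ in an extra register. With tuned blocks, restrict the first $J$ memory channels to the home of this cell and erase everything else. Average pooling gives $(1+\eta z_a(0))/L^2>0$ for $a\le J$. In the hidden fully connected layers, take as nominal values the identity on the first $J$ units and zero elsewhere, and let each parameter range over $[\theta^\circ-\delta,\theta^\circ]$. The other units vanish, and for small $\delta$ the first $J$ units undergo an affine map close to the identity. Prescribing $J^2+J$ parameters of the final layer inverts this map and returns the output.

We used $O(T)$ tuned blocks, $T'+2$ carriers, and $O(L^2(T+T'))$ blocks other than Idle. Let $\omega_j$ be the first carrier with label $u_j$. Let $\zeta$ consist of the other carriers and all prescribed parameters, and let $\xi$ be the rest. Every prescribed value is continuous in $(\xi,u)$, and tends as $\delta\to0$ to a value bounded in terms of the program only.
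\end{proof}

\noindent(Proof of Theorem \ref{th:univ}). Apply Lemma \ref{lem:sim} to the program of Lemma \ref{lem:prog}. For large $C_0$ its hypotheses hold and $\dim\zeta\le\kappa$. Restrict the integral defining $Z_n$ to
\[
\xi\in\Xi,\qquad\omega=\omega(\xi,u),\quad u\in[-B,B]^d,\qquad\|\zeta-\zeta(\xi,u)\|_\infty\le1/n .
\]
This set lies in a fixed cube on which $\varphi$ is bounded below and $\log p(y|x,\theta)$ is Lipschitz in $\theta$, uniformly in $(x,y)$. Hence the likelihood of the $n$ data is at least $c_1$ times the likelihood of $\cA$ at $u$. For fixed $\xi$, the Jacobian of $u\mapsto\omega$ is at least $B^{-d}$. Therefore
\[
Z_n\ge c_1n^{-\dim\zeta}\int_{[-B,B]^d}\prod_{i=1}^np_{\cA}(Y_i|X_i,u)\,\mathrm du
\ge\frac{c_1}{\sup\psi}\,n^{-\kappa}\exp(-F_n^{\cA}).\qquad\Box
\]

\noindent(Proof of Theorem \ref{th:sep}(1)). Copy the register containing $x(s_0)$ to $z_2$, set $z_1=0$, and translate $z_2$. This program has $T=3$, $T'=d=0$ and $h=O(1)$. The preceding argument gives $F_n\le-\sum_i\log q(Y_i|X_i)+O(K_s)\log n+C$. $\Box$

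\subsection{Optimality}
Part (1) is a pointwise counterpart of Rissanen's lower bound for almost all parameters \cite{Rissanen1986}. Transcendence degree is a classical tool for lower bounds in algebraic complexity \cite{BCS1997}.

\medskip\noindent(Proof of Theorem \ref{th:opt}). (1) Let $\tau=\tau(f^*)$, and let $a\in\RR^\tau$ consist of algebraically independent coefficients of pieces of $f^*$. By Lemma \ref{lem:cell}, $\{\rho\le\varepsilon\}$ is covered by finitely many sets $\{|P(\theta)-a|\le C\varepsilon\}$, where $P$ is a polynomial map to $\RR^\tau$ defined over $\QQ$. The critical values of $P$ form a semialgebraic set defined over $\QQ$, which has measure zero by Sard's theorem. They are thus contained in the zero set of a nonzero rational polynomial, and $a$ is a regular value. Covering the compact set $P^{-1}(a)\cap\operatorname{supp}\varphi$ by submersion charts gives $V(\varepsilon)\le C\varepsilon^\tau$. Apply Lemma \ref{lem:low}.

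(2) Take $\psi$ uniform. A nonzero rational polynomial does not vanish at $u^*$, so every semialgebraic condition on $u$ defined over $\QQ$ has constant truth value near $u^*$. In particular, the set of patterns of $\cA$ whose regions have nonempty interior is constant near $u^*$. Let $P(u)$ list their coefficient vectors. The rank of the Jacobian of $P$ is also constant near $u^*$, and it equals $\tau$ by the Jacobian criterion for algebraic independence. Hence $\{P=P(u^*)\}$ is, near $u^*$, a connected manifold of codimension $\tau$.

For $u$ on this manifold and any fixed $x$, the value $f_u(x)$ is the value at $x$ of one of the finitely many pieces of $f^*$. By continuity in $u$, it equals $f^*(x)$. So $K(u)\le C/n$ on the $n^{-1/2}$-neighborhood of the manifold, which has volume at least $c_1n^{-\tau/2}$. Lemma \ref{lem:up} gives $\EE[F_n^{\cA}]\le nS+\frac\tau2\log n+C$, and Theorem \ref{th:univ} and part (1) complete the proof. $\Box$

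\subsection{No Skip Connection Case}
For a tuple $P$ of complex polynomials, let $\mathrm{lct}_a(P)$ be the supremum of those $t$ for which $|P|^{-2t}$ is integrable in a complex neighborhood of $a$. We use the following known facts.
\begin{enumerate}
\item[(L1)] $\mathrm{lct}_a$ depends only on the ideal and is monotone under inclusion of ideals. It is at least the rank of the Jacobian of $P$ at $a$ \cite[1.4]{DK2001}.
\item[(L2)] Restriction to a complex submanifold through $a$, on which $P\not\equiv0$, does not increase $\mathrm{lct}_a$ \cite[Proposition 2.2]{DK2001}.
\item[(L3)] If $P_k\to P\not\equiv0$ locally uniformly, then $\liminf_k\mathrm{lct}_a(P_k)\ge\mathrm{lct}_a(P)$ \cite[Theorem 0.2]{DK2001}.
\item[(L4)] If $P$ and $a$ are real and $t<\mathrm{lct}_a(P)$, then $|P|^{-t}$ is integrable in a real neighborhood of $a$. This follows by computing both thresholds on a log resolution defined over $\RR$; see \cite[Proposition 1.7]{DK2001} and \cite{Saito2007}.
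\end{enumerate}
The power sums in the next lemma form a Vandermonde type singularity, as studied in \cite{Aoyagi2012}.

\begin{lemma}\label{lem:sym}
Let $\nu\ge2$ and $k=\nu^2$. Let $e_j$ be the elementary symmetric polynomials in $a\in\CC^k$, and let $P_j=e_j+(\text{terms of degree}<j)$ for $1\le j\le\nu$. Then $\mathrm{lct}_0(P_1,\dots,P_\nu)\ge\nu$.
\end{lemma}
\begin{proof}
For $t\ne0$, the tuple $(t^jP_j(a/t))_j$ has the same threshold at $0$ as $P$, and it tends to $(e_j)_j$ as $t\to0$. By (L3) and Newton's identities, it suffices to treat the power sums $p_j=\sum_ia_i^j$, $j\le\nu$.

At a common zero $a\ne0$, the coordinates take more than $\nu$ distinct nonzero values. Otherwise the Vandermonde determinant would force their multiplicities to vanish. Hence the Jacobian has rank $\nu$ there. By compactness, there is $\varepsilon_0>0$ such that, whenever all $\varepsilon_j\le\varepsilon_0$, the set $\{1/2\le|a|\le1,\ |p_j|\le\varepsilon_j\text{ for all }j\}$ has volume at most $C\prod_j\varepsilon_j^2$.

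By scaling, the part of $\{|p|\le\varepsilon\}$ in $\{R/2\le|a|\le R\}$ has volume at most $CR^{2k-\nu(\nu+1)}\varepsilon^{2\nu}$ if $\varepsilon/\varepsilon_0\le R^\nu\le1$. The sum over dyadic $R$ is at most $C\varepsilon^{2\nu}$, and the remaining ball has volume at most $C\varepsilon^{2k/\nu}=C\varepsilon^{2\nu}$. Thus $|p|^{-2t}$ is integrable near $0$ for $t<\nu$.
\end{proof}

Consider now a CNN without skip connection in the setting of Theorem \ref{th:sep}. Put
\[
\nu=\lfloor(L/20)^{1/3}\rfloor\ge2,\qquad k=\min(\nu^2,K_1-1),\qquad R=\lfloor L/4\rfloor .
\]
Move the origin to $s_0$ and let $Q_j=\{-j,\dots,j\}^2$. Then $(2\nu+3)k\le R$ and $Q_{R+2k}\subset\Lambda$. Number the convolutional layers from $1$. Call a pattern \emph{uniform} if, for each $j\le k$, each filter of layer $j$ has the same state at all sites of $Q_{R+2k-j}$.

\begin{lemma}\label{lem:unif}
There is $v>0$ such that, for every $\theta$, some uniform pattern has a region of volume at least $v$.
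\end{lemma}
\begin{proof}
The $N$ images $\chi_\alpha(s)=\alpha_1^{s_1}\alpha_2^{s_2}$, $\alpha\in\{1,\dots,L\}^2$, form a basis. Their values lie in $[\Gamma^{-1},\Gamma]$ for some $\Gamma$. Let $x=\frac12+\sum_\alpha t_\alpha\chi_\alpha$, where the numbers $-\log t_\alpha$ are independent and uniform on $[\Omega,2\Omega]$. For large $\Omega$ we have $x\in X$.

Freeze uniform states in the layers before $j$. On $Q_{R+2k-j}$, the preactivation of a filter of layer $j$ is then a convolution of $x$ plus a constant. It therefore has the form $\beta+\sum_\alpha t_\alpha\gamma_\alpha\chi_\alpha(s)$, with $\beta$ and $\gamma_\alpha$ independent of $s$ and $t$. Its sign is independent of $s$ if any two nonzero numbers among $|\beta|$ and the $|t_\alpha\gamma_\alpha|$ differ by a factor greater than $2N\Gamma^2$. For a given pair this fails with probability at most $2\log(2N\Gamma^2)/\Omega$.

The number of pairs, filters and frozen states is bounded independently of $\theta$. So we can fix $\Omega$ such that, for every $\theta$, no failure occurs with probability at least $1/2$. In that event the pattern at $x$ is uniform, by induction on $j$. Since $x$ has a bounded density and there are finitely many patterns, the lemma follows.
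\end{proof}

\noindent(Proof of Theorem \ref{th:sep}(2)). Let $G_\pi(\theta)$ be the restriction to $Q_R$ of the input gradient of the network with frozen pattern $\pi$, and let $\mathbf 1_0$ be the indicator of the origin. By Lemmas \ref{lem:cell} and \ref{lem:unif}, $\{\rho\le\varepsilon\}$ is covered by the sets $\{|G_\pi-\mathbf 1_0|\le C\varepsilon\}$ with $\pi$ uniform. We show that
\begin{align}\label{eq:lct}
\mathrm{lct}_{\theta^*}(G_\pi-\mathbf 1_0)\ge\nu
\end{align}
at every real zero $\theta^*$. Then (L4), compactness and Markov's inequality give $V(\varepsilon)\le C\varepsilon^t$ for each $t<\nu$, and Lemma \ref{lem:low} gives the theorem.

As in \cite{Kohn2021}, identify a finitely supported array with a Laurent polynomial in $z=(z_1,z_2)$, so that convolution $*$ is multiplication. Let $W_j(z)=\sum_ew_ez^e$ be the kernel of layer $j$, let $D_j$ be the diagonal matrix of its uniform states, and put
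\[
A(z)=W_k(z)D_{k-1}W_{k-1}(z)\cdots D_1W_1(z).
\]
This is a vector with components $A_a$ supported in $Q_k$. By the chain rule,
\[
G_\pi=\sum_aA_a*U_a\quad\text{on }Q_R,
\]
where $U_a(s)$ is the derivative of the output with respect to the preactivation of filter $a$ of layer $k$ at $s$. It depends only on the later layers. If $k<\nu^2$, layer $k$ is followed by average pooling. Then $U_a$ is constant on $Q_{R+k}$ and $G_\pi$ is constant on $Q_R$, so that there is no zero $\theta^*$. Assume therefore $k=\nu^2$. By (L2) we may fix the later layers at $\theta^*$, so that the $U_a$ are fixed arrays.

\emph{Step 1: reduction to few arrays.} Since $G_\pi(\theta^*)\ne0$, the vector $D_{k-1}W_{k-1}\cdots W_1$ at $\theta^*$ has a component $y_0\ne0$. The arrays $y_0*U_a$ on $Q_R$ are partial derivatives of $G_\pi$ with respect to center weights of layer $k$. If they span a space of dimension at least $\nu$, then (L1) gives \eqref{eq:lct}. Otherwise there are arrays $y_1,\dots,y_\nu$ and constants $\gamma_{ai}$ with $y_0*U_a=\sum_{i=1}^\nu\gamma_{ai}y_i$ on $Q_R$. For all complex values of the first $k$ kernels we then have
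\begin{align}\label{eq:rel}
\sum_{i=0}^\nu B_i*y_i=y_0*(G_\pi-\mathbf 1_0)\ \text{ on }Q_{R-k},\qquad\text{where }B_0=-1,\ \ B_i=\sum_a\gamma_{ai}A_a .
\end{align}

\emph{Step 2: reduction to a polynomial identity.} Among all tuples $(B_0,\dots,B_\nu)$ of Laurent polynomials supported in $Q_k$, let $\mathcal R$ be the subspace on which $\sum_iB_i*y_i$ vanishes on $Q_{R-k}$. We claim that $(1,0,\dots,0)$ is not in the span of $\mathcal R$ over the field $\CC(z)$. Otherwise Cramer's rule gives
\[
\Delta\cdot(1,0,\dots,0)=\sum_l\Delta_lB^{(l)},\qquad B^{(l)}\in\mathcal R,
\]
with $\Delta\ne0$ supported in $Q_{(\nu+1)k}$ and $\Delta_l$ supported in $Q_{\nu k}$. Then $\Delta*y_0$ vanishes on $Q_{R-(\nu+1)k}$. This square contains $Q_{(\nu+2)k}$ and hence the whole support of $\Delta*y_0$, contradicting $\Delta y_0\neq0$.

Consequently there are Laurent polynomials $V_0\ne0,V_1,\dots,V_\nu$ with $\sum_iB_iV_i=0$ on $\mathcal R$. Each coefficient of $\sum_iB_iV_i$ is a linear functional of the tuple that vanishes on $\mathcal R$. So it is a linear combination of the values of $\sum_iB_i*y_i$ on $Q_{R-k}$. By \eqref{eq:rel}, all coefficients of
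\[
\Psi(z)=\sum_aA_a(z)\sum_{i=1}^\nu\gamma_{ai}V_i(z)-V_0(z)
\]
belong to the ideal of $G_\pi-\mathbf 1_0$. In particular $\Psi=0$ at $\theta^*$.

\emph{Step 3: restriction to a slice.} Choose $z^\circ\in(\CC\setminus\{0\})^2$ with $V_0(z^\circ)\ne0$. Since $\Psi=0$ at $\theta^*$, the kernels $W_j^*$ at $\theta^*$ satisfy $W_j^*(z^\circ)\ne0$. Hence
\[
W_j(z)=W_j^*(z)+a_j(z_1-z_1^\circ)W_j^*(z^\circ)\qquad(1\le j\le k)
\]
parametrizes a $k$-dimensional affine space of $3\times3$ kernels. Expand $\Psi(z_1^\circ+t,z_2^\circ)$ in powers of $t$. Every factor $a_j$ comes with a factor $t$, so the coefficient of $t^j$, $j\geq1$, is
\[
V_0(z^\circ)\,e_j(a_1,\dots,a_k)+(\text{terms of degree}<j).
\]
These coefficients lie in the restricted ideal. Lemma \ref{lem:sym}, (L1) and (L2) give \eqref{eq:lct}. $\Box$

\medskip\noindent(Proof of Theorem \ref{th:sep}(3)). With a frozen pattern the gradient is $W^\top v_\pi$, where $W$ is the first weight matrix and $v_\pi$ does not depend on $W$. By Lemma \ref{lem:cell}, $\rho\le\varepsilon$ implies $|W^\top v_\pi-\mathbf 1_0|\le C\varepsilon$ for some $\pi$. Since $W$ is bounded, $|v_\pi|\ge c_1$ for small $\varepsilon$. With the other parameters fixed, each of the $L^2$ columns of $W$ thus lies in a slab of width $C\varepsilon$. Hence $V(\varepsilon)\le C\varepsilon^{L^2}$, and Lemma \ref{lem:low} applies. $\Box$

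\subsection{Redundant Layers}
\noindent(Proof of Theorem \ref{th:depth}). An identity filter and $L-1$ hidden units realize $f^*$ with $M=0$. As a reference network, compute $\bar x$ with $L^2$ wires labeled $L^{-2}$, form the bias $-j/L$ with $j$ parallel wires labeled $-1/L$, and add the ReLU units. Then $c=2$, $D=3$, $E\le2L^2$, $d=0$ and $r=4$. Theorem \ref{th:univ} gives the upper bound.

Let $M=0$. We first find segments on which the convolutional layer is affine. Consider the lines $x=y+t\mathbf 1$, $0\le t\le1/2$, where $\mathbf 1$ is the constant image and $y$ is uniform on $[0,\mu]^N$. The $NH$ convolutional units have at most $9H$ types, determined by the filter and by the part of the window inside $\Lambda$. A unit has preactivation $b+t\bar w+w\cdot y$, where $w$ lists its weights inside $\Lambda$ and $\bar w$ is their sum. Only types with $\bar w\ne0$ can change sign along a line. For these put $\gamma=|\bar w|/\|w\|_1$.

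Let $\epsilon_1=1/(100H)$ and $\epsilon_2=1/(18NH)$. Among the values $\mu=(\epsilon_1\epsilon_2)^i/2$, $0\le i\le9H$, there is one for which no type has $\mu\epsilon_2<\gamma<\mu/\epsilon_1$, because these intervals are disjoint. If $\gamma\le\mu\epsilon_2$, a unit changes sign on the line with probability at most $9\epsilon_2$, since $w\cdot y$ has density at most $9/(\mu\|w\|_1)$. If $\gamma\ge\mu/\epsilon_1$, all units of the type change sign within distance $\epsilon_1$ of $-b/\bar w$. Divide $[0,1/2]$ into $20H$ equal intervals. Each type of the second kind affects at most two of them, so some interval $\mathcal I$ is unaffected. With probability at least $1/2$, the convolutional layer is therefore affine on $y+\mathcal I\mathbf 1$.

If $\rho(\theta)\le\varepsilon$, Markov's inequality shows that the $L^2$ error on this segment is at most $C\varepsilon$ with probability at least $3/4$. So both properties hold with probability at least $1/4$. There are finitely many choices of $(\mu,\mathcal I)$. By Fubini's theorem it suffices to bound, uniformly in $y$ and $\mathcal I$, the volume of the parameters having both properties.

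On the segment, the network is $v_0+\sum_iv_i\sigma(\alpha_it+\beta_i+b_i)$. Here $b_i$ are the biases of the hidden fully connected layer, and $v_i,\alpha_i,\beta_i$ are bounded and independent of these biases. The interval $\mathcal I$ contains $k+1\ge L/(40H)-2$ consecutive intervals of length $1/L$ on which $f^*$ is affine, with slopes increasing by $1$. Each contains a subinterval of length at least $c_1$ on which the set $S_j$ of active hidden units is constant. There the slope and intercept of the network are within $C\varepsilon$ of the true ones.

Each hidden unit switches at most once on the segment, so the $k$ symmetric differences $S_j\triangle S_{j-1}$ are disjoint. Comparing consecutive slopes shows that each contains an index with $|v_i|\ge c_1$. Comparing consecutive intercepts confines each sum
\[
\sum_{i\in S_j\triangle S_{j-1}}\pm v_i(\beta_i+b_i)
\]
to a fixed interval of length $C\varepsilon$. For each of the finitely many choices of the sets $S_j$, and with all other parameters fixed, the biases thus lie in a set of volume at most $C\varepsilon^k$. Hence $V(\varepsilon)\le C\varepsilon^k$, and Lemma \ref{lem:low} gives $\lambda\ge k/2\ge L/(80H)-2$. $\Box$

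\end{document}
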